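# The Limits of Pooling for Topological Treatment Effects Observed Through Finite Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Souto and Diamantis (2026) protect prediction bands for topological treatment effects against diagram error by widening them in proportion to the error of a single unit. We determine how far any procedure can reduce this allowance when each of $n$ units is a latent shape in $[0,1]^m$, $m\ge2$, seen through $N$ sampled points. We treat degree-zero silhouettes with exponent $r$, under a standard lower bound on sampling mass and a known propensity with strong overlap. For $r>m$, put $\gamma=1/m-1/r$. The minimax error for the topological average treatment effect is
$$n^{-1/2}+N^{-\gamma}\,\big[\min\{N,\log(nN)\}\big]^{-\min(\gamma,\,1/r)}$$
up to a factor $O(\log^5N)$, or a factor $N^{o(1)}$ when $m=2$ and $r>4$. To the same precision, the second term is the worst-case extra width needed to predict an individual effect. With unlimited units, the worst-case identification error is $N^{-\min(2\gamma,\,1/m)+o(1)}$. Pooling therefore squares the single-cloud error when $m<r\le2m$ and meets a second obstruction when $r>2m$. For $1\le r\le m$, the identification error does not shrink with $N$.

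## 1 Introduction

A structured outcome is often recorded by sampling. Cell positions stand in for a tissue, and scanned points stand in for a solid. The treatment acts on the underlying shape, whereas persistent homology is computed from the recorded points. Uncertainty about the shape then has two sources: the finite number of units and the finite resolution of each.

Kim and Lee (2026) define the topological average treatment effect (TATE) through the power-weighted silhouette of Chazal et al. (2014). Souto and Diamantis (2026) add prediction bands for the individual topological treatment effect (ITTE). Their Theorems 11 and 12 handle finite resolution: if a unit's diagram is likely to be within Wasserstein distance $W_1\le\varepsilon$ of the truth, each arm band is widened by $(1+2r)\varepsilon$. This allowance can be large. For $N$ uniform points in $[0,1]^m$, the degree-zero $W_1$ error is a quarter of the minimal spanning tree length, which grows like $N^{1-1/m}$ (Steele, 1988).

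A better stability inequality would still leave an allowance that ignores the number of units. Yet a band depends only on the population law of the silhouette, and many coarse observations may reveal features of that law which no single observation resolves. We ask for the smallest allowance that any procedure can attain.

The main contribution is an answer in degree zero, with lower and upper bounds whose exponents match for every $n$. With $\gamma=1/m-1/r$, the cost of finite resolution at the two extremes is as follows, up to factors $N^{o(1)}$.

| Exponent | $n$ at most polynomial in $N$ | $n\ge e^N$ |
|---|---|---|
| $1\le r\le m$ | $1$ | $1$ |
| $m<r\le2m$ | $N^{-\gamma}$ | $N^{-2\gamma}$ |
| $r>2m$ | $N^{-\gamma}$ | $N^{-1/m}$ |

Souto and Diamantis use planar clouds with $r=3$ in their simulations and application. For those parameters the two entries are $N^{-1/6}$ and $N^{-1/3}$.

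The closest geometric results concern one cloud. Chazal et al. (2013) obtain the bottleneck minimax rate $N^{-1/m}$, up to logarithms, under the mass condition used here. The need for a persistence exponent above the dimension appears in Cohen-Steiner et al. (2010), Divol and Polonik (2019), and Arnal et al. (2024), whose total-persistence bounds foreshadow the exponent $\gamma$. The closest results on pooling concern coins. With $N$ tosses of each of $n$ coins, the law of the biases can be learned at rate $1/N$ or $(N\log n)^{-1/2}$, depending on the regime (Tian et al., 2017; Vinayak et al., 2019). Here the latent object is infinite-dimensional and the target depends on its global connectivity. This dependence produces the transition at $r=2m$.

Several tools are borrowed. The first lower bound adapts moment matching for support size (Wu and Yang, 2019), the square nodes of Špalek (2008), and the removal of inadmissible mass from a dual polynomial (Razborov and Sherstov, 2010; Bun et al., 2018). The second uses the standard reduction from parity to connectivity (see Dürr et al., 2003). Its planar version is inspired by the folded shifting paths of Ambainis et al. (2020). The upper bound combines local exploration of components (Chazelle et al., 2005), multilevel Monte Carlo (Giles, 2008), and extrapolation in sample size (Good and Toulmin, 1956).

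The results are worst-case statements for noiseless sampling in degree zero. The attaining procedure serves to show that the lower bounds are sharp. Its constants are large, and we report no simulations.

Section 2 fixes the model. Sections 3 and 4 treat mean and individual effects, and Section 5 states the two propositions behind them. Section 6 concludes. The appendices contain notation, proofs, and a summary of scope.

## 2 Problem setup and estimands

### 2.1 Latent shapes and observed data

Fix an integer $m\ge2$, an exponent $r\ge1$, and $\kappa>0$. Let $\mathcal M$ be the class of probability measures $\mu$ on $[0,1]^m$ whose support $K_\mu$ has finitely many connected components and which satisfy
$$\mu\{B(x,\rho)\}\ge\min(1,\kappa\rho^m)\qquad(x\in K_\mu,\ \rho>0).\tag{1}$$
The model $\mathcal P$ consists of the laws with the following properties.

- **(A1)** The units $(X_i,A_i,\mu_i^0,\mu_i^1)$ are i.i.d., with $A_i\in\{0,1\}$ and $\mu_i^a\in\mathcal M$.
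- **(A2)** $(\mu^0,\mu^1)\perp A\mid X$. The propensities $\pi_a(x)=P(A=a\mid X=x)$ are known and at least $\underline\pi>0$.
- **(A3)** We observe $X_i$, $A_i$, and a cloud of $N$ points. Given the units, all points are independent, and those of cloud $i$ have law $\mu_i^{A_i}$.

Constants $c,C,N_0>0$ depend only on $m,r,\kappa,\underline\pi$ and may change between appearances. All results assume $N\ge N_0$ and $n\ge1$. Procedures may be randomized.

### 2.2 The topological representation

Filter a compact set $K\subset[0,1]^m$ by its closed $t$-neighborhoods and discard the essential class. The degree-zero bars are $(0,e_i)$, where $e_1\ge e_2\ge\cdots$, padded with zeros. For finite $K$ this is the Čech or alpha diagram in radius units. On $T=[0,\sqrt m]$, the silhouette of $K_\mu$ is
$$\phi_\mu(t)=\frac{\sum_ie_i^r\lambda_{e_i}(t)}{\sum_ie_i^r},\qquad\lambda_e(t)=\max\{0,\min(t,e-t)\},$$
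with $0/0=0$. It belongs to the class $\mathcal F$ of $1$-Lipschitz functions on $T$ that vanish at zero. We use two standard facts, with $d_H$ denoting Hausdorff distance.

**Lemma 1 (Death times).** *For compact $K,K'\subset[0,1]^m$, we have $e_i(K)\le Ci^{-1/m}$ and $|e_i(K)-e_i(K')|\le d_H(K,K')$.*

*Proof.* We have $e_i(K)>t$ exactly when $K$ splits into $i+1$ nonempty parts at mutual distance greater than $2t$. Packing gives the first claim. If $t\ge\rho=d_H(K,K')$, assign each point of $K'$ to the unique part within distance $\rho$. The new parts are nonempty and have mutual distance greater than $2(t-\rho)$. Symmetry gives the second claim. ∎

### 2.3 Targets and rates

The ITTE of a unit is $\delta=\phi_{\mu^1}-\phi_{\mu^0}$, and the TATE is $\psi=E\delta$. Put
$$L=\min\{N,\lceil\log(nN)\rceil\},\qquad\gamma=\frac1m-\frac1r,$$
so that $\log N\le L\le N$. For $r>m$, define
$$\omega=N^{-\gamma}L^{-\min(\gamma,1/r)}=\max\{(NL)^{-\gamma},\ N^{-\gamma}L^{-1/r}\}.\tag{2}$$
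In particular, $\omega\ge N^{-1/m}$. The lower bounds use
$$\underline\omega=\begin{cases}1,&r\le m,\\ \omega\exp(-C\sqrt{\log L}),&m=2,\ r>4,\\ \omega,&\text{otherwise.}\end{cases}$$

## 3 Limits for mean topological effects

**Theorem 2 (Minimax TATE error).** *Under (A1)–(A3), every estimator satisfies*
$$\sup_{P\in\mathcal P}E\|\widehat\psi-\psi\|_\infty\ge c\,(n^{-1/2}+\underline\omega).$$
*If $r>m$, some estimator satisfies*
$$\sup_{P\in\mathcal P}E\|\widehat\psi-\psi\|_\infty\le C\,(n^{-1/2}+\omega\log^5N).$$

Additional units stop reducing $\omega$ at about $n=e^N$. The remaining error is a failure of identification. Let $\Omega_N$ be the supremum of $\|\psi_P-\psi_{P'}\|_\infty$ over pairs in $\mathcal P$ with the same observed-data law.

**Corollary 3 (Identification error).** *If $1\le r\le m$, then $\Omega_N\ge c$. If $r>m$, then*
$$cN^{-\min(2\gamma,1/m)}\le\Omega_N\le CN^{-\min(2\gamma,1/m)}\log^5N,$$
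*except that the lower bound carries a factor $\exp(-C\sqrt{\log N})$ when $m=2$ and $r>4$.*

Both results are proved in Appendix B.1. They are compatible with the root-$n$ bands of Kim and Lee and of Souto and Diamantis, whose target is the mean silhouette contrast of the recorded outcomes.

## 4 Limits for individual prediction

A prediction band is computed from the sample and the covariate of an independent new unit. It is *valid at level $1-\alpha$* if, under every $P\in\mathcal P$, it contains that unit's ITTE throughout $T$ with probability at least $1-\alpha$.

Individual variation contributes width even when shapes are observed exactly. To separate that contribution, fix measurable center curves $f_a(\cdot,x)\in C(T)$, possibly from independent training data. Let $F_a$ be the distribution function of the exact score $\|\phi_{\mu^a}-f_a(\cdot,X)\|_\infty$. The oracle arm radius is $F_a^{-1}(1-\alpha_a)$. We set $F_a^{-1}(u)=\infty$ for $u>1$.

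**Theorem 4 (Optimal inflation).** *Assume (A1)–(A3).*

*(a) There is a law $P_0\in\mathcal P$ under which both potential silhouettes equal one deterministic curve, yet every band valid at level $1-\alpha$ has supremum width at least $c\,\underline\omega$ with $P_0$-probability at least $1-2\alpha-2/N$.*

*(b) Let $r>m$, $\alpha_0,\alpha_1\in(0,1)$, and $\eta=C(n^{-1/2}+N^{-1})$. There are data-based radii $\widehat q_0,\widehat q_1$ for which the band $f_1(t,x)-f_0(t,x)\pm(\widehat q_0+\widehat q_1)$ is valid at level $1-\alpha_0-\alpha_1$. For each arm and each $y\ge1$, with probability at least $1-1/y$,*
$$\widehat q_a\le F_a^{-1}(1-\alpha_a+2y\eta)+C\omega\log^5N.$$

Appendix B.1 contains the proof. In part (a), the oracle band with the correct centers has width zero, so finite resolution accounts for all of the width.

## 5 Indistinguishable populations and weighted surrogates

### 5.1 Two populations with nearly the same clouds

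**Proposition 5 (Indistinguishable populations).** *There are finitely supported laws $\Pi_0,\Pi_1$ on $\mathcal M$, a curve $\phi_*$, a point $t_*\in T$, and a sign $\varsigma$ with the following properties.*

1. *Under $\Pi_0$, $\phi_\mu=\phi_*$ almost surely.*
2. *Under $\Pi_1$, the difference $\varsigma\{\phi_\mu(t_*)-\phi_*(t_*)\}$ is nonnegative, and it is at least $c\,\underline\omega$ with probability at least $1-1/N$.*
3. *The cloud laws $\int\mu^{\otimes N}d\Pi_b$, $b=0,1$, are within total variation distance $e^{-L}$. They are equal if $L=N$.*

The two terms of (2) come from different geometries. Appendix B.3 hides about $NL$ isolated atoms. Appendix B.4 hides about $N/L$ long components, each attached or detached according to the parity of $L+1$ switches. In both cases, the hidden bars change the silhouette's denominator and thereby the height of one longer tent.

For $r>m$, the case $n=1$ shows that no function of one cloud is within $cN^{-\gamma}/\log N$ of $\phi_\mu$ with probability $3/4$ for every $\mu\in\mathcal M$. Hence no choice of pipeline or stability constant lets a uniform unit-by-unit allowance improve the exponent $\gamma$. Theorem 4(b) does improve it once $\log n$ is a power of $N$.

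### 5.2 Imitating a larger cloud

The improvement uses signed weights. A weighted curve need not be accurate for its own unit, but its averages can imitate those of an accurate curve.

**Proposition 6 (Weighted surrogate).** *Let $r>m$ and $\bar\omega=C\omega\log^5N$. There is a randomized map from $N$-point clouds to pairs $(W,\widetilde\phi)\in\mathbb R\times\mathcal F$ with $|W|\le\exp(CL/\log N)$ and the following property. For each $\mu\in\mathcal M$ there is a random curve $\widehat\phi\in\mathcal F$ such that*
$$P\{\|\widehat\phi-\phi_\mu\|_\infty>\bar\omega\}\le1/N,\qquad\big|E_\mu\{WG(\widetilde\phi)\}-EG(\widehat\phi)\big|\le1/N\tag{3}$$
*for every measurable $G:\mathcal F\to[-1,1]$.*

The proof occupies Appendices B.5 and B.6.

## 6 Conclusion

For degree-zero silhouettes in this model, finite resolution has two thresholds. For $r\le m$, its worst-case cost does not vanish. For $m<r\le2m$, pooling can square the single-cloud error, and for $r>2m$ it stops at $N^{-1/m+o(1)}$. Any gain in the exponent requires $\log n$ to be a power of $N$, so at ordinary sample sizes a substantially smaller allowance requires more points per unit or stronger assumptions on the shapes.

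We leave open the exact logarithmic factors, the subpolynomial planar gap for $r>4$, and the rates in higher homology degrees.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $n,\ N$ | Number of units and points per unit |
| $m,\ r,\ \gamma$ | Dimension, silhouette exponent, and $1/m-1/r$ |
| $L$ | $\min\{N,\lceil\log(nN)\rceil\}$ |
| $\omega,\ \underline\omega,\ \bar\omega$ | The rate (2) and its lower and upper versions |
| $\mathcal M,\ \mathcal P,\ \mathcal F$ | Classes of sampling laws, causal laws, and curves |
| $\lVert\sigma\rVert$ | Total mass of the variation of a signed measure $\sigma$ |

## Appendix B: Deferred proofs

### B.1 The main theorems

*Lower bounds.* Let $P_b$ draw $\mu^0\sim\Pi_0$ and $\mu^1\sim\Pi_b$, independently of each other and of $(X,A)$, with a common law for $(X,A)$. By Proposition 5, the two laws of the sample and the new covariate are within total variation $1/N$: either $L=N$ and they coincide, or $ne^{-L}\le1/N$.

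Under $P_0$ we have $\delta\equiv0$. Under $P_1$ we have $|\psi(t_*)|\ge c\,\underline\omega/2$. Le Cam's two-point bound gives the term $c\,\underline\omega$ in Theorem 2. Taking $L=N$ gives the lower bounds in Corollary 3.

For the term $cn^{-1/2}$, fix $\mu^0$. Let $\mu^1$ be either a point mass or a fixed two-point member of $\mathcal M$. Apply the same bound to the mixing probabilities $1/2$ and $1/2+1/(8\sqrt n)$.

For Theorem 4(a), a valid band contains a value of modulus at least $c\,\underline\omega$ at $t_*$ with $P_1$-probability at least $1-\alpha-1/N$. The $P_0$-probability of this event is therefore at least $1-\alpha-2/N$. The band also contains zero with $P_0$-probability at least $1-\alpha$. Intersecting the two events proves the claim.

*Upper bound for the TATE.* Apply Proposition 6 independently to each cloud. The weight bound $\bar W=\exp(CL/\log N)$ is at most $Cn^{C/\log N}$. Thus $\bar W\le C$ if $n\le N^4$, and $\bar W\le Cn^{1/4}$ otherwise. In both cases,
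$$\bar W/\sqrt n\le C(n^{-1/2}+N^{-1}).\tag{4}$$
Set
$$\widehat\psi=\frac1n\sum_i\frac{2A_i-1}{\pi_{A_i}(X_i)}W_i\widetilde\phi_i.$$
By (A2) and (3), $\|E\widehat\psi-\psi\|_\infty\le\bar\omega+C/N$. A Lipschitz function $f$ vanishing at zero satisfies $\|f\|_\infty^2\le|T|\int_T(f')^2$. The summands are independent and have derivatives bounded by $\bar W/\underline\pi$, so $E\|\widehat\psi-E\widehat\psi\|_\infty^2\le C\bar W^2/n$. Together with (4) and $\omega\ge1/N$, this proves Theorem 2.

If $P$ and $P'$ have the same observed law, the two risks sum to at least $\|\psi_P-\psi_{P'}\|_\infty$. Letting $n\to\infty$ completes Corollary 3.

*Upper bound for the ITTE.* Define
$$\widehat F_a(s)=\frac1n\sum_i\frac{\mathbf 1\{A_i=a\}}{\pi_a(X_i)}\,W_i\,\mathbf 1\{\|\widetilde\phi_i-f_a(\cdot,X_i)\|_\infty\le s\}$$
and $\Gamma=2/N+\sup_s|\widehat F_a(s)-E\widehat F_a(s)|$. By (A2) and (3), for all $s$,
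$$F_a(s-\bar\omega)-\Gamma\le\widehat F_a(s)\le F_a(s+\bar\omega)+\Gamma.\tag{5}$$
After symmetrization and sorting by score, the supremum is bounded by a maximum of Rademacher partial sums. Doob's $L^2$ inequality and (4) give $E\Gamma\le\eta$.

If $\eta>\alpha_a$, set $\widehat q_a=\infty$, and both claims are immediate. Otherwise set
$$\widehat q_a=\bar\omega+\inf\{s:\widehat F_a(s)\ge1-\alpha_a+\eta\},\qquad\inf\varnothing=\infty.$$
Right continuity and (5) give $F_a(\widehat q_a)\ge1-\alpha_a+\eta-\Gamma$, which also holds if $\widehat q_a=\infty$. Taking expectations gives arm coverage at least $1-\alpha_a$, and a union bound gives validity. Finally, $\Gamma\le y\eta$ with probability at least $1-1/y$. On that event the left side of (5) gives $\widehat q_a\le F_a^{-1}(1-\alpha_a+2y\eta)+2\bar\omega$. ∎

### B.2 Two devices for Proposition 5

*A distant atom.* Let the *body* $K\subset[0,1]^m$ contain a fixed point $z$ of the face $\{x_1=0\}$, and let $2e_1(K)\le R\le C$. Adjoining the point $z-(2R,0,\ldots,0)$ adds exactly one bar, $(0,R)$. All other tents vanish at $R/2$, so the enlarged set has
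$$\phi(R/2)=\frac R2\Big\{1+R^{-r}\sum_ie_i(K)^r\Big\}^{-1}.\tag{6}$$

*Rescaling.* Suppose that measures on $[-C,C]^m$ satisfy $\mu\{B(x,\rho)\}\ge\kappa_0\rho^m$ for $x\in K_\mu$ and $\rho\le1$, where $\kappa_0\le1$. They then satisfy (1) with $c\kappa_0$ in place of $\kappa$. A common similarity of ratio $c\kappa_0^{1/m}$ moves them into $[0,1]^m$ and restores (1). It scales both axes of their silhouettes by that ratio and preserves total variation distances.

### B.3 Isolated atoms: the case $r\le2m$

**Lemma 7 (Matched moments).** *There are absolute constants $c_0>0$ and $C_0\ge1$ such that, for each $L\ge2$, there are finitely supported variables $\xi_0\in[1,L^2]$ and $\xi_1\in\{0\}\cup[1,L^2]$ with equal moments up to order $L$ and*
$$P(\xi_1=0)\ge c_0,\qquad E\{\xi_be^{\xi_b/(2L)}\}\le C_0\quad(b=0,1).$$

*Proof.* Take the nodes $\{2,3\}\cup\{1^2,2^2,\ldots,L^2\}$. For polynomials $p$ of degree at most $L$, Lagrange interpolation gives $p(0)=\sum_uw_up(u)$, where $w_u=\prod_{v\ne u}v/(v-u)$. The weights $w_2,w_3$ are bounded because $\sum j^{-2}<\infty$. Also
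$$|w_{j^2}|=\frac{6}{|j^2-2||j^2-3|}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le Cj^{-4}e^{-j^2/(2L)},$$
since $(L!)^2/\{(L-j)!(L+j)!\}=\prod_{i\le j}\{1-(2i-1)/(L+i)\}$. Hence $\sum_u|w_u|ue^{u/(2L)}\le C$.

The positive and negative parts of $\delta_0-\sum_uw_u\delta_u$ have a common mass in $[1,C]$. Normalize them to obtain the laws of $\xi_1$ and $\xi_0$, respectively. ∎

*The shapes.* Put
$$k=16NL,\qquad 1/h=\lceil k^{1/\min(m,r)}\rceil,\qquad R=hk^{1/r}.$$
Then $h^{-m}\ge k$ and $c\,\underline\omega\le R\le1$. Divide the unit cube into cubes of side $h$, and select $k$ of their centers $z_1,\ldots,z_k$. Let $F$ be the unit cube minus the open balls $B(z_i,h/4)$. It is connected because $m\ge2$.

Let $\nu$ put half its mass uniformly on $F$ and half on the distant atom. For $\theta\in[0,\infty)^k$ with sum $\Theta$, define the possibly signed measure
$$\mu_\theta=\nu+\sum_i\theta_i(\delta_{z_i}-\nu).$$
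Call $\theta$ *admissible* if $\Theta\le1/2$ and each nonzero coordinate is at least $1/(8C_0k)$.

Admissible measures satisfy the rescaling condition with constant $\kappa_0$. Indeed, a ball of radius $\rho\le1$ centered in $F$ meets $F$ in volume at least $c\rho^m$. An occupied center has mass at least $ch^m$, which handles $\rho\le h$. For $\rho>h$, its ball contains a ball of radius $\rho/2$ centered in $F$. The distant atom has mass at least $1/4$.

If $j$ centers are occupied, the body has exactly $j$ bars, each of length $h/8$. By (6),
$$\phi_{\mu_\theta}(R/2)=\tfrac R2\,(1+8^{-r}j/k)^{-1}.\tag{7}$$

*Matching the clouds.* Under hypothesis $b$, let the $\theta_i$ be independent copies of $\xi_b/(8C_0k)$. Put $\beta=4C_0k/L\ge64N$. Since $e^x\le1+xe^x$, Lemma 7 gives
$$Ee^{\beta\Theta}\le\{1+C_0/(2L)\}^k\le e^{\beta/8}.$$
As $(8e\Theta)^N\le e^{8N\Theta}\le e^{\beta\Theta/4}$, it follows that
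$$E\big[(8e\Theta)^N\mathbf 1\{\Theta>1/2\}\big]\le e^{-3\beta/8}Ee^{\beta\Theta}\le e^{-16N}.\tag{8}$$
Because $\|\mu_\theta\|=\max(1,2\Theta-1)$, we obtain $E\|\mu_\theta\|^N\le2$. These bounds persist if the coordinates follow different hypotheses or one is set to zero.

Switch the coordinates from one hypothesis to the other, one at a time. For coordinate $i$, write $\mu_\theta=\mu'+\theta_i(\delta_{z_i}-\nu)$ and expand $\mu_\theta^{\otimes N}$ in powers of $\theta_i$. The coefficient of $\theta_i^j$ is independent of $\theta_i$ and has expected norm at most $2\binom Nj2^j$. Moments up to order $L$ agree, and $0\le\theta_i\le L/(128N)$. Therefore
$$\tfrac12\big\|E_0\mu_\theta^{\otimes N}-E_1\mu_\theta^{\otimes N}\big\|\le k\sum_{L<j\le N}\binom Nj\Big(\frac L{64N}\Big)^j\le k\sum_{j>L}e^{-3j}\le NLe^{-3L}\le e^{-L}.\tag{9}$$
The first sum is empty when $L=N$.

*Removing inadmissible parameters.* Suppose $\Theta>1/2$. For $0\le y\le y_0=1/(4\Theta)$, the vector with coordinates $\theta_i(y)=(1-y)/(4k)+y\theta_i$ is admissible and occupies every center. The measure $\mu_{\theta(y)}^{\otimes N}$ is a polynomial in $y$ of degree at most $N$. Lagrange extrapolation from the nodes $jy_0/N$, $0\le j\le N$, expresses its value at $y=1$ exactly. The weights sum to one, and their absolute values sum to at most
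$$\sum_j\frac{(N/y_0)^N}{j!\,(N-j)!}\le(2e/y_0)^N=(8e\Theta)^N.$$

Let $G_b$ be the restriction of hypothesis $b$ to $\{\Theta\le1/2\}$. Extrapolation replaces the remainder by a signed measure $\sigma_b$ on admissible, fully occupied parameters, without changing the integral of $\mu_\theta^{\otimes N}$. By (8), $\|\sigma_b\|\le e^{-16N}$. Define
$$\Pi_0\propto G_0+\sigma_0^++\sigma_1^-,\qquad\Pi_1\propto G_1+\sigma_1^++\sigma_0^-.$$
Both normalizing constants equal $1+\|\sigma_0^-\|+\|\sigma_1^-\|$. The difference of the cloud laws is the difference in (9) divided by this constant, which proves property 3.

Under $\Pi_0$ every center is occupied, which proves property 1. Under $\Pi_1$, Chernoff's bound shows that at least $c_0k/2$ centers are empty, except with probability $e^{-c_0k/8}+2e^{-16N}\le1/N$. Equation (7) and rescaling prove property 2. ∎

### B.4 Hidden parities: the case $r>2m$

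A *parity program* of width $w$ and length $\ell$ is a sequence of $\ell$ maps from $\{1,\ldots,w\}$ to itself, each depending on at most one of $L+1$ bits. The last map must have range $\{1,w\}$. The composition must fix $1$, and it must send a designated state $s$ to $w$ exactly when the bits have odd sum.

Width $3$ and length $L+2$ suffice. Start at $s=2$, let each nonzero bit exchange $2$ and $3$, and finally send $2$ to $1$. In the plane, where wires cannot cross, we use the following substitute.

**Lemma 8 (Order-preserving parity).** *There is a parity program with nondecreasing maps such that $w$ and $\ell/L$ are at most $\exp(C\sqrt{\log L})$.*

*Proof.* Put $d=\lceil\sqrt{\log_2(L+1)}\rceil$ and $D=2^d$, and pad with zeros to $D^d$ bits. For a group of $D^j$ bits with parity $p\in\{0,1\}$, we realize $y\mapsto y\pm p$ by nondecreasing maps on $\mathbb Z$. One map suffices when $j=0$.

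For $j\ge1$, split the group into $D$ equal subgroups and let $\Sigma$ be the sum of their parities. By induction we can add or subtract $\Sigma$. Now double, add $\Sigma$, round up to an even integer, subtract $\Sigma$, and halve with upward rounding:
$$y\mapsto2y\mapsto2y+\Sigma\mapsto2y+\Sigma+p\mapsto2y+p\mapsto y+p.$$
Conjugating each map by $y\mapsto-y$ realizes $y\mapsto y-p$.

The lengths obey $\ell_j=2D\ell_{j-1}+3$, so $\ell_d\le(4D)^d\le L\exp(C\sqrt{\log L})$. Each recursive call starts at modulus at most $2|y|+D+1$. By induction, a trajectory from $y$ stays within modulus $2^j(|y|+D+1)$.

Put $H=2^d(D+2)$. Restrict and clip every map to $[-H,H]$, and redefine it to fix $-H$. This preserves monotonicity and the trajectory of $0$. Append the map sending nonpositive states to $-H$ and positive states to $H$. Take $s=0$ and relabel the states in order. ∎

*The shapes.* Use the width-three program if $m\ge3$, and Lemma 8 if $m=2$. Put
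$$k=\lceil e^3N/L\rceil,\qquad1/h=\lceil\{k(\ell+1)\}^{1/m}\rceil,\qquad R=2\sqrt m\,hk^{1/r}\le C.$$
Traverse all cubes of side $h$ along a back-and-forth path that enters through $\{x_1=0\}$. Each cube then has an entry face and an exit face. Mark $w$ *ports* in the relative interior of each such face.

Divide the first $k(\ell+1)$ cubes into $k$ consecutive blocks, each with its own $L+1$ bits. The first cube of a block is a *connector*: it contains two arcs from entry port $1$ to exit ports $1$ and $s$. Each later cube represents one map $f$ of the program and joins entry port $i$ to exit port $f(i)$, for every $i$. Leftover cubes are connectors. The body is the union of all arcs.

The arcs can be drawn with length at most $Ch$, meeting only at prescribed common ports, and with disjoint arcs at distance at least $ch/w^2$.

- For $m\ge3$, there are finitely many cube types up to scaling. Choose polygonal arcs through their interiors in general position.
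- For $m=2$, space the ports at multiples of $h/(w+1)$ and number them from left to right in the direction of travel. Use straight segments, which do not cross because the maps are nondecreasing. In lattice units, a lattice point off a lattice segment of length $\Lambda\ge1$ is at distance at least $1/\Lambda$ from it. The distance between disjoint planar segments is attained at an endpoint, so the separation bound follows.

Give the distant atom mass $1/2$. Give each cube mass $h^m/2$, shared equally among its arcs and spread by arclength. For $\rho\le2\sqrt mh$, a ball of radius $\rho$ centered on an arc has mass at least $ch^{m-1}\rho/w\ge c\rho^m/w$. For larger $\rho\le1$, it contains at least $c(\rho/h)^m$ whole cubes. Rescaling therefore applies with $\kappa_0=c/w$.

*Separation.* Choose the blocks' strings independently and uniformly, among odd strings under $\Pi_0$ and among even strings under $\Pi_1$.

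Every program arc leads forward to the last port $1$ or $w$ of its block, so these arcs form two trees. The first tree joins consecutive connectors. The second is attached to its connector exactly when the parity is odd. Under $\Pi_0$ the body is therefore connected, and the diagram is always $\{(0,R)\}$. This proves property 1.

Under $\Pi_1$ the body has $k+1$ components and meets every cube. Its $k$ bars have lengths between $ch/w^2$ and $\sqrt mh\le R/2$. By (6), the silhouette at $R/2$ falls by at least $cRw^{-2r}$. After rescaling, the gap is at least
$$cw^{-2r-1}k^{-\gamma}\ell^{-1/m}\ge cw^{-2r-1}(L/\ell)^{1/m}N^{-\gamma}L^{-1/r}\ge c\,\underline\omega.$$
This proves property 2.

*Matching the clouds.* First reveal which cube, if any, each sampled point comes from. This allocation is independent of the bits. If no block receives more than $L$ points, the locations depend on at most $L$ bits per block. Those bits are independent and uniform under both laws.

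When $L=N$, no block can receive more than $L$ points. Otherwise, since each block has mass at most $1/k$, the probability that some block does is at most
$$k\binom NLk^{-L}\le ke^{-2L}\le e^{-L}.$$
Here we used $k\le N\le e^L$ for $N\ge N_0$. This proves property 3 and completes Proposition 5. ∎

### B.5 Estimating a silhouette with few queries

Assume $r>m$ and put $\varepsilon=\omega\log^4N$. Let $M(h)=\lceil C_*h^{-m}\log N\rceil$, with $C_*$ a large constant. Let $h_0$ be the smallest power of $1/2$ with $M(h_0)\le N/2$. Then $h_0\asymp(\log N/N)^{1/m}$ and $h_0\le\varepsilon$. Set
$$h_j=2^{-j}h_0,\qquad M_j=M(h_j),\qquad p_j=(h_j/\varepsilon)^r,\qquad s_j=p_jh_j^{-m}=(h_j^{m\gamma}/\varepsilon)^r.$$
Let $J$ be the least $j\ge0$ with $h_j^{m\gamma}\le\varepsilon$. Since $\varepsilon\ge N^{-2\gamma}$, we have $h_J^{-m}\le CN^2$ and $J\le C\log N$. The $s_j$ decrease, and $s_j\ge2^{-r}$ for $1\le j\le J$.

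Imagine independent samples of sizes $M_0,\ldots,M_J$ from $\mu$. Only the first fits within the actual cloud. Partition the unit cube into dyadic cells of side $h_j$, identify each cell with its lowest corner, and let $V_j$ be the set of cells hit by sample $j$. A *query* to $V_j$ submits an ordered list of distinct cells. Its answer is the position of the first occupied cell, or zero if there is none.

**Lemma 9 (Query procedure).** *There is a randomized procedure that reads $V_0$, makes at most $q_j=\lceil Cs_j\log^3N\rceil$ queries to each $V_j$, $j\ge1$, whatever the answers, and returns $\widehat\phi\in\mathcal F$. With truthful answers, for every $\mu\in\mathcal M$,*
$$P\{\|\widehat\phi-\phi_\mu\|_\infty>C\varepsilon\log N\}\le1/N.$$

*Proof.* Write $K=K_\mu$, $e_i=e_i(K)$, $R=(\sum_ie_i^r)^{1/r}$, and $\rho_j=2\sqrt mh_j$. Apply (1) to an $h_j/2$-net of $K$ with at most $Ch_j^{-m}$ points. For large $C_*$, a union bound shows that $d_H(V_j,K)\le\rho_j$ for all $j\le J$, except with probability $N^{-2}$. Fix samples with this property.

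*Step 1: shortened bars.* Let $U_j=V_{j-1}\cup V_j$. Set $\rho_Z=\rho_j$ for $Z=V_j$, and $\rho_Z=\rho_{j-1}$ for $Z=U_j$. By Lemma 1, the shortened deaths $e_i^Z=(e_i(Z)-\rho_Z)_+$ satisfy
$$e_i-2\rho_Z\le e_i^Z\le e_i.\tag{10}$$
Let $g$ satisfy $g(0)=0$ and
$$|g(e)-g(e')|\le C\max(e,e')^{r-1}|e-e'|\qquad(0\le e,e'\le R).\tag{11}$$
Put $S(Z)=\sum_ig(e_i^Z)$. By (10), Hölder's inequality, and $e_i\le Ci^{-1/m}$,
$$\Big|S(V_J)-\sum_ig(e_i)\Big|\le CR^{r-1}\Big\{\sum_i\min(e_i,2\rho_J)^r\Big\}^{1/r}\le CR^{r-1}h_J^{m\gamma}\le C\varepsilon R^{r-1}.\tag{12}$$
The value $S(V_0)$ is known. By telescoping, it remains to estimate the $2J$ differences $S(U)-S(V)$, where $U=U_j$ and $V\in\{V_{j-1},V_j\}$.

*Step 2: coupling the two barcodes.* Fix such a pair. For $Z\in\{U,V\}$, give a step from $x$ to $y$ in $Z$ the cost $(|x-y|/2-\rho_Z)_+$. The cost of a chain is that of its most expensive step.

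Order the level-$j$ lattice uniformly at random. For $v\in V$, let $d_Z(v)$ be the least cost of a chain in $Z$ from $v$ to an earlier point of $V$. Set $d_Z(v)=0$ for the first point of $V$.

Every point of $U$ lies within $2\rho_U$ of $V$ and so reaches $V$ at zero cost. Thus, for $t\ge0$, every class of points joined by chains of cost at most $t$ meets $V$. The points with $d_Z(v)>t$ are the earliest $V$-points of these classes, apart from the first point of $V$. Their number is $\#\{i:e_i^Z>t\}$. The nonzero values $d_Z(v)$ therefore list the shortened deaths, and
$$S(Z)=\sum_{v\in V}g(d_Z(v)),\qquad\sum_{v\in V}d_Z(v)^r\le R^r.\tag{13}$$
Since $U\supset V$ and $\rho_U\ge\rho_V$, we have $d_U(v)\le d_V(v)$. Moving each point of a chain to its nearest point of $V$ gives
$$d_V(v)\le d_U(v)+3\rho_U\le d_U(v)+Ch_j.\tag{14}$$

*Step 3: subsampling.* Mark each lattice point independently with probability $p_j$. Estimate $S(U)-S(V)$ by
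$$p_j^{-1}\sum_{v\in V\text{ marked}}\{g(d_U(v))-g(d_V(v))\}.$$
The inequality of von Bahr and Esseen (1965) states that $E|\sum Y_v|^{r'}\le2\sum E|Y_v|^{r'}$ for independent centered variables and $1\le r'\le2$. Take $r'=r/(r-1)$, which is allowed because $r>m\ge2$. A mark $\chi$ satisfies $E|\chi/p_j-1|^{r'}\le2p_j^{1-r'}$. Conditionally on the order, (11), (13), and (14) bound the $r'$th absolute moment of the error by $Cp_j^{1-r'}h_j^{r'}R^r$. The mean absolute error is therefore at most
$$Cp_j^{-1/r}h_jR^{r-1}=C\varepsilon R^{r-1}.$$
Together with (12), one run over all pairs estimates $\sum_ig(e_i)$ with mean absolute error at most $C\varepsilon R^{r-1}\log N$.

*Step 4: counting queries.* One query tests whether a marked point belongs to $V$. To compute $d_Z(v)$, start with $\{v\}$ and repeatedly add the point of $Z$ that is cheapest to reach in one step. Break ties in favor of $V$, then lexicographically. Each addition takes at most two queries.

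Stop upon adding a point of $V$ that precedes $v$. The largest cost used equals $d_Z(v)$: the additions contain a suitable chain, and every such chain must leave each intermediate set. If $Z$ is exhausted first, then $d_Z(v)=0$.

The sequence of additions does not depend on the random order. Its first $i$ points in $V\setminus\{v\}$ all follow $v$ with probability $1/(i+1)$. Hence at most $C\log N$ points of $V$ are added on average.

Whenever a point of $U\setminus V$ is added, every previously added point already has its nearest $V$-point in the set. Otherwise that neighbor would cost zero, and the tie rule would select a point of $V$. Each $V$-point has at most $C$ lattice points within $2\rho_U$, so the expected total number of additions is also at most $C\log N$.

A pair thus needs at most $Cs_j\log N$ queries on average. Abandon the run, returning zero, if a pair would exceed $16J$ times this bound or if an answer exceeds the length of its list. With truthful answers this has probability at most $1/8$. Only pairs at levels $j$ and $j+1$ query $V_j$, so a run makes at most $Cs_j\log^2N$ queries to it. The same queries serve every $g$.

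*Step 5: the ratio.* If $R=0$, every estimate is zero. Otherwise fix $t\in T$. Both $g(e)=e^r$ and $g(e)=e^r\lambda_e(t)/R$ satisfy (11). The estimates are linear in $g$, so computing them does not require $R$. By Markov's inequality, with probability at least $3/4$ a run finishes and gives a denominator $\widehat S$ and numerator $\widehat S_t$ with
$$|\widehat S-R^r|\le\varepsilon'R^{r-1},\qquad|\widehat S_t-R^r\phi_\mu(t)|\le\varepsilon'R^r,\qquad\varepsilon'=C\varepsilon\log N.$$
Report $\widehat S_t/\widehat S$ clipped to $[0,\widehat S^{1/r}]$, or zero if $\widehat S\le0$. Recall that $0\le\phi_\mu(t)\le R/2$.

- If $R\ge2\varepsilon'$, then $\widehat S\ge R^r/2$. The ratio is within $3\varepsilon'$ of $\phi_\mu(t)$, and the clipping interval contains $\phi_\mu(t)$.
- If $R<2\varepsilon'$, then $\widehat S\le(3\varepsilon')^r$. Both the report and $\phi_\mu(t)$ lie in $[0,3\varepsilon']$.

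Take medians of $C\log N$ independent runs at each point of a regular grid on $T$ with mesh at most $1/N$ and $O(N)$ points. By Hoeffding's inequality, all medians are accurate to $3\varepsilon'$, except with probability $N^{-2}$. Return a member of $\mathcal F$ closest to them in the maximum norm on the grid. Its error on $T$ is at most $6\varepsilon'+2/N$. ∎

### B.6 Replacing the larger samples by signed weights

We use Lemma 4.4 of Vinayak et al. (2019). For integers $0\le i<N'$, the Chebyshev polynomial $T_i$ has an expansion
$$T_i(1-2x)=\sum_{l=0}^{N'}c_{il}\binom{N'}lx^l(1-x)^{N'-l},\qquad|c_{il}|\le(N'+1)e^{i^2/N'}.$$
The truncation in the next proof is due to Newman and Rivlin (1976).

**Lemma 10 (Void probabilities).** *If $\zeta>0$ and $M\zeta<N'^2$, there is a function $u$ on $\{0,\ldots,N'\}$ with $|u|\le(N'+1)e^{M\zeta/N'}$ and*
$$\big|Eu(\mathrm{Bin}(N',x))-(1-x)^M\big|\le2e^{-\zeta}\qquad(0\le x\le1).$$

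*Proof.* Write $x=\sin^2\vartheta$ and let $I=|\mathrm{Bin}(2M,1/2)-M|$. Then
$$(1-x)^M=\cos^{2M}\vartheta=E\cos(2I\vartheta)=ET_I(1-2x).$$
Hoeffding's inequality gives $P(I^2>M\zeta)\le2e^{-\zeta}$. Since $|T_i|\le1$ on $[-1,1]$, the function $u(l)=\sum_{i^2\le M\zeta}P(I=i)\,c_{il}$ works. ∎

*Proof of Proposition 6.* Use the first $M_0$ actual points for $V_0$, and let $\widehat\phi$ be the truthful output of Lemma 9. This gives the first part of (3). If $J=0$, take $W=1$ and $\widetilde\phi=\widehat\phi$. Otherwise, form $J$ disjoint batches of $N'=\lfloor N/(2J)\rfloor$ unused points.

Every answer lies in an alphabet of size $Q=h_J^{-m}+1$. Put
$$\zeta_j=q_j\log(2Q)+\log(2N^2)\le Cs_j\log^4N.$$
The quantity $h_j^{-m}s_j$ is geometric in $j$, so it is largest at an endpoint. The two terms of (2), together with $\gamma<1/2$ and $r>2$, give
$$h_J^{-m}s_J\le C\varepsilon^{-1/\gamma}\le\frac{CNL}{\log^8N},\qquad h_0^{-m}s_0\le\frac{CN}{\log N}\cdot\frac{L}{(\log N)^{r(4-\gamma)}}\le\frac{CNL}{\log^8N}.$$
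Consequently,
$$M_j\zeta_j\le CNL/\log^3N<N'^2\qquad(1\le j\le J).\tag{15}$$

Condition on $V_0$ and the procedure's random choices. The procedure becomes a finite decision tree. For a leaf $\tau$, let $n_j(\tau)\le q_j$ count its queries to $V_j$. Let $P_j(\tau)$ be the probability that sample $j$ gives the recorded answers to those queries. With truthful answers, $\tau$ is reached with probability $\prod_jP_j(\tau)$.

Call the indicator that a sample misses a set a *void indicator*. The indicator of any one answer is zero, a void indicator, or a difference of two void indicators. A product of void indicators is again one. Hence $P_j(\tau)$ is a signed sum of at most $2^{q_j}$ terms $\{1-\mu(H)\}^{M_j}$, with sets $H$ determined by $\tau$.

Replace each term by the function in Lemma 10, evaluated at the number of points of batch $j$ in $H$. Condition (15) permits this. The resulting statistic $\widehat P_j(\tau)$ satisfies
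$$|E\widehat P_j(\tau)-P_j(\tau)|\le2^{q_j+1}e^{-\zeta_j}\le N^{-2}Q^{-n_j(\tau)}.\tag{16}$$

Now run the tree with independent, uniformly random answers. At the resulting leaf $\tau$, let $\widetilde\phi$ be the output and set
$$W=\prod_{j=1}^JQ^{n_j(\tau)}\widehat P_j(\tau).$$
The leaf is chosen with probability $\prod_jQ^{-n_j(\tau)}$, and the batches are independent. Expanding the product and using (16) gives
$$\begin{aligned}
|E\{WG(\widetilde\phi)\}-EG(\widehat\phi)|&\le\sum_\tau\Big|\prod_jE\widehat P_j(\tau)-\prod_jP_j(\tau)\Big|\\
&\le\sum_{\varnothing\ne\mathcal J\subset\{1,\ldots,J\}}N^{-2|\mathcal J|}\sum_\tau\prod_{j\in\mathcal J}Q^{-n_j(\tau)}\prod_{j\notin\mathcal J}P_j(\tau).
\end{aligned}$$
Each inner sum equals one. It sums the leaf probabilities when the levels in $\mathcal J$ answer at random and the others answer truthfully. The bound is therefore $(1+N^{-2})^J-1\le1/N$. Averaging over the conditioning proves the second part of (3).

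Finally, $M_j>N/2\ge N'$ for $j\ge1$. Lemma 10 and (15) give
$$\log|W|\le\sum_{j=1}^J\Big(\zeta_j+\frac{M_j\zeta_j}{N'}\Big)\le\frac{CJ^2L}{\log^3N}\le\frac{CL}{\log N}.\qquad∎$$

## Appendix C: Scope of the results

Every entry concerns degree zero, $m\ge2$, assumptions (A1)–(A3), and $N\ge N_0$.

| Claim | Scope |
|---|---|
| Lower bounds | All procedures and all $r\ge1$. They lose only a constant relative to (2) when $r>m$, except for $m=2$ and $r>4$. They use small filtration scales, which $T$ includes. |
| TATE upper bound | Requires $r>m$ and knowledge of $\kappa$. The resolution term carries a factor $\log^5N$. |
| ITTE upper bound | Same requirements. Coverage is finite-sample and marginal, and width is compared with armwise oracle radii for the given centers. |
| Identification | Worst case over $\mathcal P$. Smaller classes of shapes may allow better rates. |
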